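# Identifying Low-Dimensional Metrics Is Harder Than Predicting Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** About $dp$ triplet comparisons suffice to predict the judgments of a rank-$d$ metric on $p$ isotropic features. We ask what it costs to identify the metric itself, given $n$ Gaussian items and logistic responses. 1) We find the optimal constant for converting excess risk into recovery error, up to logarithmic factors. 2) We prove minimax bounds for identification that nearly match after a burn-in. 3) For $d\asymp p$ and $n=\alpha p$ we obtain the exact sample complexity exponent, $\frac12+\max\{2,\frac{\alpha}{\alpha-1}\}$, which exceeds the parameter count for every $\alpha>1$. 4) We show that one binary feature can make identification exponentially expensive. The exponent comes from approximating integer vectors by the row space of the feature matrix.

## 1 Low-Dimensional Metric Identification

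This paper concerns recovering a metric from answers to the question "is item $i$ closer to $j$ or to $k$?" The $n$ items have known features in $\mathbb R^p$, and the metric is given by a positive semidefinite (psd) matrix of rank at most $d$. Jain, Mason and Nowak [1] showed that, for isotropic features, roughly $dp$ random triplets suffice to predict the answers. Their Theorem 2.7 converts prediction error into squared Frobenius error at the cost of a factor $C_f^{-2}$, where $C_f$ is the smallest slope of the link function over the possible margins. It is natural to ask how much of this cost is real:

- In the isotropic example of [1] the margin bound is $5d\log n$. For the logistic link, the factor is then at least $n^{10d}$.
- For a metric chosen independently of the items, typical margins in that example have order one. This suggests that a constant might do.
- Item pools are limited in practice, and a minimax guarantee for a given pool must cover every metric on it.

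The truth lies in between, and it depends on the size of the pool through
$$h=1+\sqrt{dp/n},\qquad \beta=\frac n{n-p}.$$
We make three contributions.

1. For Gaussian items, the best conversion factor is $h^{1+2\beta}$, up to logarithms.
2. The minimax squared error from $N$ triplets is essentially $h(dp+h^{2\beta})/N$ once $N$ exceeds $hn^2\log^3n$, and the lower bound needs no such condition. For $d\asymp p$, identification takes $p^{2.5+o(1)}$ triplets with $2p$ items and $p^{11.5+o(1)}$ with $1.1p$ items. The feature matrix is well conditioned in both cases.
3. If one Gaussian feature is replaced by a random sign, $C_f^{-1+o(1)}$ triplets can be necessary.

### 1.1 Comparison with Previous Work

The conversion through $C_f$ appears for ordinal embedding in [2] and for metric learning in [1]. It was carried over to preference models in [3, 4]. The bounds in [5, 6] concern prediction. Olson et al. [7] recover a metric from logistic triplets by gradient descent. They fix $p$, with an extension of the descent analysis to $p^4=o(n)$, and there $h=1+o(1)$. Rates for logistic regression with Gaussian design [8] use fresh covariates for every observation, so the pool size plays no role. We know of no earlier lower bound separating identification from prediction for well conditioned Gaussian features.

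Several of our ingredients have precedents. Items that are close to almost everything are known as hubs [9]. Montanari and Zhou [10] proved that limiting one-dimensional projections of $\alpha p$ Gaussian points have information dimension at least $1-1/\alpha$. Lemma 3.1 is a quantitative relative of that result, and Lemma 3.4 gives a matching construction at polynomial scales. The construction uses Banaszczyk's estimates for discrete Gaussians [11], and its output resembles the planted directions of continuous LWE [12]. Our estimator samples from the Rank Centrality chain [13], as in [14], and uses a harmonic-number bias correction familiar from entropy estimation [15].

## 2 The Metric Identification Problem

We use the isotropic model of [1], with features multiplied by $\sqrt p$ and metrics divided by $p$. The columns $x_1,\dots,x_n$ of $X$ are independent $\mathcal N(0,I_p)$ vectors, and the unknown metric lies in
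$$\mathcal K_d=\{K\succeq0:\ \operatorname{rank}K\le d,\ \|K\|_F\le1\}.$$
Put $d_K(x,y)=(x-y)^TK(x-y)$. The *margin* of a triplet $t=(i,j,k)$ with *anchor* $i$ is
$$M_t(K)=d_K(x_i,x_j)-d_K(x_i,x_k)=(x_j-x_k)^TK(x_j+x_k-2x_i).$$
We draw $N$ independent uniform triplets from the set $\mathcal T$ of triplets with distinct entries and $j<k$. In each, $j$ is judged farther with probability $f(M_t(K^*))$, where $f(s)=1/(1+e^{-s})$.

**Objective 1:** Find the best inequality between recovery error and excess risk.

**Objective 2:** Find the number of triplets needed to recover $K^*$.

### 2.1 Definitions and Notation

The excess logistic risk of $K'$ when $K$ is true, and the squared distance between response probabilities, are
$$\mathcal E(K,K')=\frac1{|\mathcal T|}\sum_t \mathrm{KL}\big(f(M_t(K))\,\|\,f(M_t(K'))\big),\qquad \rho^2(K,K')=\frac1{|\mathcal T|}\sum_t\big(f(M_t(K))-f(M_t(K'))\big)^2.$$
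Pinsker's inequality gives $\mathcal E\ge2\rho^2$. Our objectives concern
$$\kappa(X)=\sup_{K\ne K'\in\mathcal K_d}\frac{\|K-K'\|_F^2}{\mathcal E(K,K')},\qquad \mathcal R_N(X)=\inf_{\widehat K}\sup_{K^*\in\mathcal K_d}\mathbb E\|\widehat K-K^*\|_F^2 .$$

Fix $\alpha>1$. We assume throughout that $\alpha p\le n\le p^3$ and $1\le d\le p$, and we write $\ell=\log n$. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise. "With high probability" means with probability tending to one as $p\to\infty$, uniformly in $n$ and $d$. A random vector $w$ is $\sigma$-subgaussian if $\mathbb Ee^{y^Tw}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. For matrices, $\|\cdot\|$ is the operator norm.

### 2.2 From Prediction to Identification

**Theorem 2.1.** *With high probability over $X$, all $K,K'\in\mathcal K_d$ satisfy $\|K-K'\|_F^2\le Ch^{1+2\beta}\rho^2(K,K')$, and*
$$\ell^{-C}h^{1+2\beta}\le\kappa(X)\le Ch^{1+2\beta}.$$

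Ignoring logarithms, the mechanism is as follows. A metric in $\mathcal K_d$ can spread the values $x_j^TKx_j$ over $h$ well separated levels while keeping the cross terms $x_i^TKx_j$ small. Every anchor then finds a lower-level item closer than a higher-level one. Only the $1/h$ fraction of triplets with $j,k$ on one level is informative.

The levels can also be chosen so that some projection $u^Tx_j$ varies by only $h^{-\beta}$ within each level. Adding $uu^T$ to the metric then changes the informative margins by $h^{-\beta}$, and the risk by $h^{-1-2\beta}$. All proofs are in the supplementary materials.

### 2.3 Sample Complexity Bounds for Identification

**Theorem 2.2.** *With high probability over $X$, for every $N\ge1$,*
$$\mathcal R_N(X)\ge c\min\Big\{1,\ \frac{h\,(dp+h^{2\beta})}{N\ell^{C}}\Big\}.$$

The hard metrics have nuclear norm at most $\sqrt d$ and margins $O(\sqrt d+\log n)$. They therefore meet the norm and margin constraints of Corollary 2.1.1 in [1]. They depend on $X$, as a minimax bound for known items allows. We make no hardness claim for a metric drawn independently of the items.

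**Theorem 2.3.** *Fix $\epsilon\in(0,1)$. With high probability over $X$:*

*(a) for every $N\ge1$, $\ \mathcal R_N(X)\le Ch^{1+2\beta}dp\log(nN)/N$;*

*(b) for every $N\ge hn^2\ell^3$,*
$$\mathcal R_N(X)\le C_\epsilon\,h^{\epsilon}\log^3N\cdot\frac{h\,(dp+h^{2\beta})}{N}.$$

Part (a) follows the route of [1], through prediction, and it multiplies $dp$ by $h^{2\beta}$. Part (b) shows that the two costs only add. Its proof needs distance estimates with very small bias, because bias is amplified in the weak directions.

Let $N^*(X)$ be the least $N$ with $\mathcal R_N(X)\le c_0$, where $c_0$ is any positive constant smaller than the $c$ of Theorem 2.2. The two theorems give the following.

**Corollary 2.3.1.** *If $d\asymp p$ and $n=\lceil\alpha p\rceil$, then with high probability*
$$N^*(X)=\begin{cases}p^{\frac12+\frac{\alpha}{\alpha-1}+o(1)},&1<\alpha\le2,\\[2pt] p^{\frac52+o(1)},&\alpha\ge2.\end{cases}$$
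*For general $d$ and $n$, we have $N^*(X)\le dp\,\ell^{O(1)}$ if and only if $n\ge dp/\ell^{O(1)}$.*

In particular, $d^{3/2}p/\ell^{C}$ triplets are necessary at the pool size $n\asymp p\log p$ suggested in [1].

Our bounds leave the exponent of $N^*$ open when $h$ grows polynomially but $dp+h^{2\beta}$ is polynomially smaller than $n^2$. Our estimator also begins with an exhaustive search, so the upper bounds are statistical ones.

### 2.4 Application to Binary Features

The polynomial bound of Theorem 2.1 does not extend to all isotropic subgaussian features.

**Theorem 2.4.** *Replace the first row of $X$ by independent uniform signs, and suppose $h\ge\ell^{12}$. With high probability there are $K,K'\in\mathcal K_d$ with all margins bounded by $\gamma=(2+o(1))h/\ell^2$ such that*
$$\|K-K'\|_F=\tfrac12,\qquad \mathcal E(K,K')\le e^{-(1-o(1))\gamma}.$$

Distinguishing these metrics requires $C_f^{-1+o(1)}$ triplets, where $C_f=f'(\gamma)$. For $n\asymp p$ this is $\exp(\Omega(\sqrt d/\log^2n))$. Conditioning of the features therefore cannot, by itself, remove the exponential factor from Theorem 2.7 of [1].

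# Supplementary Materials

## 3 Proof of Results

Besides the inequalities of Bernstein, Le Cam and Fano, we use the following standard facts.

- **(F1)** With high probability, $\|X\|\le3\sqrt n$ and $|x_i^Tx_j-p\mathbf 1_{i=j}|\le C\sqrt{p\ell}$ for all $i,j$. In particular, $\sum_j\|Kx_j\|^2\le9n$ for all $K\in\mathcal K_d$.
- **(F2)** Any set of $p\times p$ matrices of rank at most $r$ and Frobenius norm at most one contains a $\delta$-net of size at most $(C/\delta)^{Crp}$ [16, Lemma 3.1].
- **(F3)** If $w$ is $\sigma$-subgaussian and $g$ is standard Gaussian, then $\mathbb E\sup_{y\in Y}|w^Ty|\le C\sigma\,\mathbb E\sup_{y\in Y}|g^Ty|$ for bounded $Y$. This is Talagrand's comparison inequality [17, Section 8.6].
- **(F4)** For symmetric $p\times p$ matrices $B_e$ and independent signs or standard Gaussians $g_e$, $\ \mathbb E\|\sum g_eB_e\|^2\le C\log p\,\|\sum B_e^2\|$ [18, Chapter 4].
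- **(F5)** For a rank-$p$ orthogonal projection $P$ and $\xi$ uniform on the unit sphere of $\mathbb R^n$, $\ \mathbb P(\|P\xi\|\le s\sqrt{p/n})\le(2s)^p$ [19, Lemma 2.2].

We also have $e^{-|s|}/4\le f'(s)\le e^{-|s|}$. Taylor's theorem for $\log(1+e^s)$ gives
$$\mathrm{KL}(f(s)\|f(s'))\le(s-s')^2\max_{y\text{ between }s,s'}e^{-|y|}.\tag{1}$$

### 3.1 Proof of the Upper Bound in Theorem 2.1

A *clustering* is a collection of disjoint nonempty sets $J\subset[n]$ with weights $\omega_J\in(0,1]$. Let $\bar x_J$ be the mean of a cluster. The *scatter* of the clustering is
$$\Sigma=\frac1n\sum_J\omega_J\sum_{j\in J}(x_j-\bar x_J)(x_j-\bar x_J)^T,$$
with eigenvalues $\lambda_1\le\dots\le\lambda_p$.

**Lemma 3.1.** *Fix $A\ge1$. Let $b\ge1$ and $m\ge(n-p)/3$. Consider a nonrandom family of at most $(Ab)^n$ clusterings, each with $\sum_J(|J|-1)\ge p+m$ and $\prod_J\omega_J^{|J|}\ge A^{-n}$. With high probability, every member satisfies $\lambda_r\ge c_A\,b^{-2n/(rm)}$ for all $r\le p$.*

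*Proof.* Under (F1), $\|\Sigma\|\le9$. For $\delta\le1$, take a $\delta$-net of the orthonormal $r$-frames in the maximum column norm, of size at most $(3/\delta)^{rp}$. If $\lambda_r\le\delta^2$, some frame in the net has $u^T\Sigma u\le16\delta^2$ for each of its columns $u$.

For a fixed frame and clustering, these $r$ quantities are independent. Each is distributed as $n^{-1}\sum_J\omega_J\chi^2_{|J|-1}$, with independent summands. By Chernoff's bound, each is at most $16\delta^2$ with probability at most
$$e^{8n}\prod_J(1+\omega_J/\delta^2)^{-(|J|-1)/2}\le e^{8n}A^{n/2}\delta^{p+m}.$$
The union bound over frames and clusterings is $(Ab)^n(3^pe^{8n}A^{n/2}\delta^m)^r$. This is at most $e^{-rn}$ when $\delta$ is a small constant multiple of $b^{-n/(rm)}$. Sum over $r$. ∎

**Lemma 3.2.** *Let $\tau=(1-1/\alpha)/2$. With high probability:*

*(a) for every symmetric $B$ and all $j,k$, at least $\tau n$ indices $i$ satisfy $|M_{ijk}(B)|\ge c\|B(x_j-x_k)\|$;*

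*(b) every $K\in\mathcal K_d$ satisfies $\sum_j|x_j^TKx_j-\operatorname{tr}K|\le Cnh$.*

*Proof.* (a) Apply Lemma 3.1 with $b=1$ to single clusters of weight one and size at least $(n+p)/2$. For any $u\ne0$ and $y\in\mathbb R$, it follows that fewer than $(n+p)/2$ indices have $|x_i^Tu+y|<c\|u\|$. Take $u=-2B(x_j-x_k)$.

(b) Let $r=\min(p,\lfloor n/p\rfloor)$. Fix a matrix $B$ with $\|B\|_F\le1$ and signs $\varepsilon_j$. For large $C_1$, Bernstein's inequality gives
$$\mathbb P\Big(\sum_j\varepsilon_j(x_j^TBx_j-\operatorname{tr}B)>C_1n\Big)\le e^{-cC_1n}.$$
Take a union bound over the signs and a $1/4$-net of the matrices of rank at most $r$. By (F2) there are $e^{Cn}$ choices. An approximation error splits into two matrices of rank at most $r$ and norm at most $1/4$. Hence
$$\sum_j|x_j^TBx_j-\operatorname{tr}B|\le2C_1n\|B\|_F\quad\text{whenever }\operatorname{rank}B\le r.$$
Split the spectral decomposition of $K$ into $\lceil d/r\rceil$ such blocks. Their Frobenius norms sum to at most $\sqrt{\lceil d/r\rceil}\le\sqrt2\,h$. ∎

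Now let $K,K'\in\mathcal K_d$ and $\Delta=K'-K$. Label item $j$ by
$$a_j=\lfloor x_j^TKx_j-\operatorname{tr}K\rfloor,\qquad b_j=1+\lfloor\|Kx_j\|+\|K'x_j\|\rfloor .$$
By (F1) and Lemma 3.2(b),
$$\textstyle\sum_j(|a_j|/h+b_j)\le Cn.\tag{2}$$

Group the items by label, and let $j\ne k$ lie in a class $J$ with label $(a_J,b_J)$. Then $|x_j^TKx_j-x_k^TKx_k|\le1$, and both $\|K(x_j-x_k)\|$ and $\|\Delta(x_j-x_k)\|$ are at most $2b_J$. By (F1) and Markov's inequality, all but $\tau n/2$ anchors satisfy $|M_{ijk}(K)|\le Cb_J$. At least $\tau n/3$ anchors outside $\{j,k\}$ therefore satisfy both this bound and Lemma 3.2(a) for $\Delta$. For those anchors, monotonicity of $f$ and the lower bound on $f'$ give
$$\big(f(M_{ijk}(K))-f(M_{ijk}(K'))\big)^2\ge e^{-C_2b_J}\|\Delta(x_j-x_k)\|^2 .$$
Set $\omega_J=e^{-C_2b_J}\min(1,h|J|/n)$. Summing over triplets,
$$\rho^2(K,K')\ge\frac c{n^2}\sum_Je^{-C_2b_J}|J|\sum_{j\in J}\|\Delta(x_j-\bar x_J)\|^2\ge\frac ch\operatorname{tr}(\Delta\Sigma\Delta).\tag{3}$$

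It remains to check the hypotheses of Lemma 3.1 for the family of all labelings satisfying (2). The numbers $\pi(a,b)=e^{-|a|/h-b}$, for $a\in\mathbb Z$ and integers $b\ge1$, sum to at most $Ch$. So the family has at most $e^{Cn}(Ch)^n$ members. Writing $\pi_J=\pi(a_J,b_J)$, we have
$$\log^+\frac n{h|J|}\le\log\frac1{\pi_J}+\frac{n\pi_J}{h|J|},$$
and hence $\sum_J|J|\log(1/\omega_J)\le Cn$.

At most $Chn^{1/3}$ labels have $|a|/h+b\le n^{1/6}$, and by (2) at most $Cn^{5/6}$ items have other labels. Since $h\le2\sqrt n$, there are at most $Cn^{5/6}$ classes. We may thus take $b=h$ and $m=n-p-Cn^{5/6}$ in Lemma 3.1. As $n/m=\beta+O(n^{-1/6})$, we get $\lambda_1\ge ch^{-2\beta}$. Substituting in (3) finishes the proof. ∎

### 3.2 Proof of the Lower Bound in Theorem 2.1

We first show that a metric can impose nearly arbitrary offsets on the items.

**Lemma 3.3.** *Let $h\ge\ell^{12}$, let $X$ be a fixed matrix satisfying the bounds in (F1), and let $w\in\mathbb R^n$ be $h\ell^{-2}$-subgaussian. With high probability over $w$, there is a psd matrix $H$ with $\operatorname{rank}H\le\lfloor d/2\rfloor$ and $\|H\|_F\le1/2$ such that, for all $t=(i,j,k)\in\mathcal T$,*
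$$|M_t(H)-(w_j-w_k)|\le\ell,\qquad |M_t(H)|\le C\sqrt d.$$

*Proof.* Here $h\le2\sqrt{dp/n}$. Let $W=p^{-2}\sum_lw_lx_lx_l^T$. By (F3) and (F4),
$$\mathbb E\|W\|\le Ch\ell^{-2}p^{-2}\sqrt{np\ell}=o(\sqrt d/p).$$
So with high probability $K_0=\frac{\sqrt d}{20p}I+W$ satisfies $0\preceq K_0\preceq\frac{\sqrt d}{10p}I$.

The quantity $x_i^TWx_j-w_j\mathbf 1_{i=j}$ is linear in $w$. The coefficient of $w_l$ is $O(\ell/p)$ for $l\notin\{i,j\}$ and $O(\sqrt{\ell/p})$ otherwise, so the coefficient vector has norm at most $C\ell\sqrt n/p$. With high probability all these quantities are at most $C\ell^{-1/2}h\sqrt n/p\le1$ in absolute value. Therefore
$$x_i^TK_0x_j=(\sqrt d/20+w_j)\mathbf 1_{i=j}+O(\sqrt\ell).\tag{4}$$

To reduce the rank, put $r=\lfloor d/2\rfloor\ge\ell$ and $H=r^{-1}\sum_{l\le r}g_lg_l^T$, with independent $g_l\sim\mathcal N(0,K_0)$. Then
$$\mathbb E\|H\|_F^2=(1+1/r)\|K_0\|_F^2+(\operatorname{tr}K_0)^2/r\le1/20,$$
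so $\|H\|_F\le1/2$ with probability at least $4/5$. Each $x_i^THx_j$ is an average of $r$ independent variables of subexponential norm at most $C\sqrt d$. By Bernstein's inequality, with high probability $|x_i^T(H-K_0)x_j|\le C\sqrt\ell$ for all $i,j$. Some $H$ has both properties. The claims follow from (4) and $|x_i^TK_0x_j|\le\sqrt d$. ∎

The lemma also applies when $w$ is a function of the first feature alone. Apply it to $X$ with its first row set to zero, which is independent of $w$ and still satisfies (F1). Then set the first row and column of $H$ to zero.

**Lemma 3.4.** *With high probability there are a psd $H$ with $\operatorname{rank}H\le\lfloor d/2\rfloor$ and $\|H\|_F\le1/2$, a unit vector $u$, and a set $\mathcal T_0$ with $|\mathcal T_0|\le\ell^C|\mathcal T|/h$, such that:*

- *for $t\in\mathcal T_0$, $\ |M_t(uu^T)|\le\ell^Ch^{-\beta}$;*
- *for $t\notin\mathcal T_0$, $\ |M_t(H)|\ge\ell^5-\ell$ and $|M_t(uu^T)|\le8\ell^4$.*

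*All margins of $H$ and $uu^T$ are $O(\sqrt d+\ell)$.*

*Proof.* If $h<\ell^{12}$, take $H=0$, $u=e_1$ and $\mathcal T_0=\mathcal T$. Otherwise put
$$L=h/\ell^8,\qquad \eta=16^\beta(\ell/L)^{\beta-1}.$$
We construct $v\in\mathbb Z^n$ and $z=X^Tu$ such that, with high probability:

1. Lemma 3.3 applies to $w=\ell^5v$;
2. at most an $\ell/L$ fraction of pairs have $v_j=v_k$;
3. $\|z\|_\infty\le\ell^2$, and $|z_j-z_k|\le\ell^2\eta/L$ whenever $v_j=v_k$.

This suffices, with $\mathcal T_0=\{t:v_j=v_k\}$, because $M_t(uu^T)=(z_j-z_k)(z_j+z_k-2z_i)$ and $\eta/L\le\ell^Ch^{-\beta}$.

*Case $\eta\ge1$.* Take $u=e_1$ and let $v_j$ be the integer nearest to $Lz_j$. The $v_j$ are independent and symmetric with $|v_j|\le2L|z_j|$, so $v$ is $2L$-subgaussian. This gives property 1. Property 2 follows from $\mathbb P(v_j=v_k)\le1/L$ and Markov's inequality. Property 3 follows from the rounding and Gaussian tails.

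*Case $\eta<1$.* Now $(\beta-1)\log L>1$, so $n/p<1+\log L\le\ell$. Let $P$ project onto the row space of $X$, and set
$$Q=L^{-2}P+\eta^{-2}(I-P),\qquad Z_0=(\det Q)^{-1/2}=L^p\eta^{n-p}.$$
Given $X$, draw $v\in\mathbb Z^n$ with probability proportional to $e^{-\pi v^TQv}$. Poisson summation gives
$$\sum_{v\in\mathbb Z^n}e^{-\pi(v-y)^TQ(v-y)}=Z_0\sum_{q\in\mathbb Z^n}e^{-\pi q^TQ^{-1}q}\cos(2\pi q^Ty).$$
The left side is thus largest at $y=0$, where it is at least $Z_0$. Completing the square gives $\mathbb E[e^{y^Tv}\mid X]\le e^{y^TQ^{-1}y/(4\pi)}$. Hence $v$ is $L$-subgaussian given $X$, which proves property 1. It also follows that, with high probability,
$$\|v\|_\infty\le L\sqrt\ell,\qquad\|v-Pv\|_\infty\le\eta\sqrt\ell.\tag{5}$$

We claim that for $j\ne k$ and every integer $m$, averaging also over $X$,
$$\mathbb P(v_j-v_k=m)\le C\sqrt\ell/L.\tag{6}$$
Let $Q_0$ be defined like $Q$ from a fixed projection $P_0$. Let $\theta$ be uniform on the unit sphere, and put $\sigma=(\theta^TQ_0\theta)^{-1/2}$. For fixed $v$, rotation invariance shows that $v^TQv$ has the law of $\|v\|^2/\sigma^2$. Write $\vartheta(s)=\sum_{q\in\mathbb Z}e^{-\pi q^2/s^2}$, so that $\vartheta(s)=s\,\vartheta(1/s)$. Bound the normalizing constant below by $Z_0$, and drop the factor belonging to the determined coordinate $v_j$. This gives
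$$\mathbb P(v_j-v_k=m)\le Z_0^{-1}\,\mathbb E\,\vartheta(\sigma)^{n-1}=\mathbb E'\big[\sigma^{-1}\vartheta(1/\sigma)^{n-1}\big],$$
where under $\mathbb P'$ the vector $\theta$ has density $\sigma^n/Z_0$.

By polar coordinates, this is the density of the direction of $Q_0^{-1/2}\xi$ for $\xi$ uniform on the sphere. So under $\mathbb P'$ we have $\sigma=\|Q_0^{-1/2}\xi\|\ge\max(\eta,L\|P_0\xi\|)$. By (F5),
$$\mathbb P'(\sigma\le s)\le(2s\sqrt\ell/L)^p.$$
On $\{\sigma\ge\sqrt\ell\}$ we have $\vartheta(1/\sigma)^{n-1}\le(1+3n^{-\pi})^n\le2$. This event contributes at most $2\,\mathbb E'\sigma^{-1}\le C\sqrt\ell/L$.

Elsewhere use $\vartheta(1/\sigma)\le1+1/\sigma$. For $\eta\le s\le\sqrt\ell$, the event $\{s\le\sigma<2s\}$ contributes at most
$$\Big(\frac2{\min(1,s)}\Big)^n\Big(\frac{4s\sqrt\ell}L\Big)^p\le8^n\eta^{-(n-p)}(\ell/L)^p=2^{-n}.$$
There are $O(\ell)$ such dyadic ranges, which proves (6).

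Markov's inequality and (6) give property 2. They also show that, with high probability, at least half of the pairs have $|v_j-v_k|>L/\ell$. So $\|v\|\ge c\sqrt nL/\ell$, and by (5) the same holds for $Pv$ with a smaller $c$. Write $Pv=X^Ty$. Then $\|y\|\ge cL/\ell$ by (F1), and (5) gives property 3 for $u=y/\|y\|$. ∎

For $0<\delta\le1/2$, both $H$ and $H+\delta uu^T$ belong to $\mathcal K_d$. By (1),
$$\mathcal E(H,H+\delta uu^T)\le\delta^2\big(\ell^Ch^{-1-2\beta}+64\ell^8e^{-\ell^5/2}\big)\le\delta^2\ell^{C}h^{-1-2\beta}.\tag{7}$$
This proves the lower bound on $\kappa(X)$. ∎

### 3.3 Proof of Theorem 2.2

Le Cam's two-point bound and (7) give $\mathcal R_N\ge c\min\{1,h^{1+2\beta}/(N\ell^C)\}$. It remains to obtain the term $hdp$.

Let $r=\lceil d/2\rceil$. At least half of the matrices $S\in\{\pm1\}^{(p-r)\times r}$ have $\|S\|\le C_3\sqrt p$. Greedy selection among them gives $e^{cdp}$ matrices that pairwise differ in at least an eighth of their entries. For $0<\delta\le1$ put
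$$A_S=\begin{pmatrix}I_r\\ \delta S/(C_3\sqrt p)\end{pmatrix},\qquad K_S=\frac{A_SA_S^T}{4\sqrt r}=K_\circ+\delta B_S+\delta^2B_S'.$$
The matrices $K_\circ,B_S,B'_S$ do not depend on $\delta$ and have bounded Frobenius norms. We have $\|K_S\|_F\le1/2$, so $H+K_S\in\mathcal K_d$. The off-diagonal blocks give $\|K_S-K_{S'}\|_F\ge c\delta$ for $S\ne S'$.

For fixed $B$, the margin $M_t(B)$ is a bilinear form in two independent Gaussian vectors, with subexponential norm at most $C\|B\|_F$. So for each $S$, with probability $1-O(1/n)$, all margins of $K_\circ,B_S,B'_S$ are $O(\ell)$. With high probability at least half of the selected $S$ have this property, and we keep those. Lemma 3.4 and (1) give
$$\mathcal E(H+K_S,H+K_\circ)\le C\delta^2\ell^2\big(|\mathcal T_0|/|\mathcal T|+e^{-\ell^5/2}\big)\le\delta^2\ell^C/h.$$
Fano's inequality with $\delta^2=\min\{1,c\,hdp/(N\ell^C)\}$ gives $\mathcal R_N\ge c\delta^2$. ∎

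### 3.4 Proof of Theorem 2.3

Under (F1), $|M_t(B)|\le Cn\|B\|_F$. Take a $1/(nN)$-net of $\mathcal K_d$. Let $\widetilde K$ minimize, over this net, the empirical squared error between $f(M_t(K))$ and the $0/1$ responses. For each $K$, the excess loss of one sample is bounded, with mean $\rho^2(K^*,K)$ and variance at most $4\rho^2(K^*,K)$. Bernstein's inequality and (F2) give, with probability at least $1-1/N$,
$$\rho^2(K^*,\widetilde K)\le Cdp\log(nN)/N.\tag{8}$$
Theorem 2.1 now proves (a).

For (b), constants may depend on $\epsilon$. Fix a small $\theta=\theta(\alpha,\epsilon)\le\tau/8$. Put $\Lambda=\log N$ and $G=N/(hn^2)\ge\ell^3$. Then $G/\Lambda^2\to\infty$ uniformly in $N$. Split the sample into three equal parts, and compute $\widetilde K$ from the first. Write $D_{ij}$ and $\widetilde D_{ij}$ for the squared distances under $K^*$ and $\widetilde K$.

Every failure event below has probability $O(1/N)$. The estimator always outputs a member of $\mathcal K_d$, so these events contribute $O(1/N)$ to the risk.

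**Step 1: groups of comparable items.** By (F1) and Lemma 3.2(b), for a large constant $A_1$, all but $\theta n$ items satisfy
$$\|\widetilde Kx_j\|\le A_1,\qquad |x_j^T\widetilde Kx_j-\operatorname{tr}\widetilde K|\le A_1h.$$
Bin these items by $\lfloor x_j^T\widetilde Kx_j\rfloor$, which takes at most $4A_1h$ values. Cut each bin into *groups* of size $m=\lceil\theta n/(4A_1h)\rceil$. At most $\theta n$ further items are left over, and there are at most $Ch$ groups.

For each anchor $i$ and group $J$, form the *cell*
$$I=\{j\in J\setminus\{i\}:|x_i^T\widetilde Kx_j|\le A_2\},$$
and discard it if $|I|<m/2$. For $j$ in a group, call the pair $(i,j)$ *lost* if $j$ is in no remaining cell of anchor $i$. By (F1) and Markov's inequality, at most $2n(1+9nA_1^2/A_2^2)\le\theta^2n^2/2$ pairs are lost when $A_2$ is large. On a cell, $\widetilde D_{ij}$ varies by at most $R=1+4A_2$.

**Step 2: certifying the cells.** For a cell $I$ with anchor $i$, let
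$$\psi_j=\frac1{|I|}\sum_{k\in I}f(D_{ij}-D_{ik}),$$
and define $\widetilde\psi_j$ from $\widetilde D$ in the same way. Put $g=\min_{|s|\le R}(f(s+1)-f(s))$ and $\zeta=g^2/30$.

By Chernoff's bound, for every cell and every $j\in I$, the second sample has at least $cNm/n^3\ge cG$ comparisons with anchor $i$ between $j$ and uniform other members of $I$. It therefore estimates all the $\psi_j$ to within $\zeta$. Let $I'$ consist of those $j$ whose estimate is within $2\zeta$ of $\widetilde\psi_j$. Replace $I$ by $I'$ if $|I'|\ge(1-\zeta)|I|$, and discard it otherwise.

*Few pairs are lost.* If $j\notin I'$, then $|\psi_j-\widetilde\psi_j|>\zeta$. Jensen's inequality and (8) give
$$\sum_{\text{cells}}\sum_{j\in I}(\psi_j-\widetilde\psi_j)^2\le\frac{Cn^3}m\rho^2(K^*,\widetilde K)\le\frac{Cdp\Lambda}G=o(n^2).$$
Discarding whole cells multiplies the loss by at most $1/\zeta$. So at most $\theta^2n^2$ pairs are lost in total.

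*On a surviving cell, $D_{ij}$ varies by at most $R+2$.* We have $|\psi_j-\widetilde\psi_j|\le3\zeta$ on $I'$, so $\sum_{j\in I}|\psi_j-\widetilde\psi_j|\le4\zeta|I|$. Let $e_j=D_{ij}-\widetilde D_{ij}$, let $\mu$ be a median of $e$ on $I$, and let $U=\{j\in I:e_j>\mu+1\}$.

The array $f(D_{ij}-D_{ik})-f(\widetilde D_{ij}-\widetilde D_{ik})$ is antisymmetric in $j,k$. For $j\in U$, it is nonnegative when $k\notin U$, and at least $g$ when $e_k\le\mu$. Summing over $j\in U$, the terms with $k\in U$ cancel, so $g|U|/2\le4\zeta|I|$. Every $j\in U$ then has
$$\psi_j-\widetilde\psi_j\ge g/2-|U|/|I|\ge g/2-8\zeta/g>3\zeta.$$
Hence $U\cap I'=\emptyset$. The same argument excludes $e_j<\mu-1$, which proves the claim. From now on "cell" means a surviving cell.

**Step 3: nearly unbiased distances.** Take each comparison $(i,j,k)$ of the third sample for which $j,k$ lie in one cell of anchor $i$. Place it at random on the stack of $(i,j)$ or the stack of $(i,k)$. By Chernoff's bound, every stack has height at least $c_1G$. Given the heights, the entries are independent and the opponents are uniform in the rest of the cell. For the analysis, extend the stacks indefinitely.

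On a cell $I$, define a Markov chain with a uniform start. At $j$, stay with probability $1/|I|$. Otherwise use the next comparison on the stack of $(i,j)$, and move to the item judged farther. The transition probability to $k\ne j$ is $f(D_{ik}-D_{ij})/|I|$, so the chain is reversible for $\pi_j\propto e^{D_{ij}}$. By Step 2, $\pi_j\asymp1/|I|$ and all transition probabilities are at least $c/|I|$. After $C\Lambda$ steps, the total variation distance to $\pi$ is therefore at most $N^{-2}$.

On each cell run a $\mathrm{Poisson}(\nu|I|)$ number of such chains, where $\nu=c_2G/\Lambda$. The law of a chain is at most $C\pi$ at all times. The demand on one stack is thus compound Poisson, with jumps at most $C\Lambda$ and mean at most $C\nu\Lambda\le c_1G/4$ for small $c_2$. It exceeds $c_1G$ with probability at most $e^{-cG/\Lambda}\le N^{-2}$.

The expected total number of chains is at most $N$. So, outside an event of probability $O(1/N)$, the endpoint counts agree with *independent* variables $Z_{ij}\sim\mathrm{Poisson}(\nu|I|\pi_j)$. We work with these variables, whose means have order $\nu\gg\Lambda$.

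Let $Y_{ij}=\sum_{q=1}^{Z_{ij}}1/q$. For a Poisson variable of mean $s\ge1$, this harmonic sum has expectation
$$\int_0^s\frac{1-e^{-y}}y\,dy=\log s+\gamma_{\mathrm E}+O(e^{-s}),$$
where $\gamma_{\mathrm E}$ is Euler's constant. Hence
$$Y_{ij}=D_{ij}+(\text{a constant for the cell})+\xi_{ij}+O(e^{-c\nu}),\tag{9}$$
with independent centered $\xi_{ij}$. With probability at least $1-N^{-10}$, every $Z_{ij}$ is within $C\sqrt{\nu\Lambda}$ of its mean, and then $|\xi_{ij}|\le C\sqrt{\Lambda/\nu}$. On the complement, use Cauchy–Schwarz and the crude bound $\mathbb E\xi_{ij}^4\le CN^4$. We obtain
$$\mathbb E\max_{i,j}\xi_{ij}^2\le C\Lambda/\nu\le Cn^2h\Lambda^2/N.\tag{10}$$

**Step 4: least squares.** Let $\mathcal A$ map a symmetric matrix $B$ to the vector of values $d_B(x_i,x_j)$ over the surviving pairs, centered within each cell. Then
$$\|\mathcal AB\|^2=\sum_{\text{cells}}\frac1{|I|}\sum_{j<k\in I}M_{ijk}(B)^2.$$

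To bound this below, delete from the groups every item $j$ with more than $\tau n/4$ lost pairs $(i,j)$. Then delete the groups left less than half full. At least $(1-4\theta)n$ items remain. Two remaining items of one group share a cell for all but $\tau n/2$ anchors. Lemma 3.2(a) gives
$$\|\mathcal AB\|^2\ge cn^2\operatorname{tr}(B\Sigma B),\tag{11}$$
where $\Sigma$ is the scatter of the remaining groups with unit weights.

Apply Lemma 3.1, with $b=h$ and surplus $n-p-5\theta n$, to all unit-weight clusterings with at most $Ch$ parts that cover at least $(1-4\theta)n$ items. For small $\theta$ and $r=\lceil(2\beta+1)/\epsilon\rceil$, it gives
$$\lambda_1\ge ch^{-2\beta-\epsilon},\qquad\lambda_r\ge ch^{-\epsilon}.\tag{12}$$

Our estimator $\widehat K$ is a nearest point of $\mathcal K_d$ to $\mathcal A^+Y$ in Frobenius norm. The pseudoinverse annihilates the cell constants in (9). By (11) and (12), it maps the bias to a matrix of Frobenius norm at most $1/N$. Up to that error, $\mathcal A^+Y=K^*+\Xi$, where $\Xi=\mathcal A^+\xi$.

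Work in an eigenbasis of $\Sigma$. By (11), the operator $(\mathcal A^*\mathcal A)^{-1}$ is dominated in the psd order by the map that multiplies entry $(a,b)$ by $Cn^{-2}/(\lambda_a+\lambda_b)$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ is the leading $r\times r$ block. Since $r$ is bounded, (10) and (12) give
$$\mathbb E\|\Xi_1\|_F^2\le Ch^{1+2\beta+\epsilon}\Lambda^2/N.$$

Next write $\Xi_2=\sum_e\xi_eB_e$, with $e$ ranging over the surviving pairs. For every matrix $W$ we have $\sum_e\langle B_e,W\rangle^2\le Ch^\epsilon n^{-2}\|W\|_F^2$. Take $W=y'y^T$ for a unit vector $y$, and sum over $y'$ in an orthonormal basis. This yields $\|\sum_eB_e^2\|\le Cph^\epsilon/n^2$. Symmetrization, (F4) and (10) then give
$$\mathbb E\|\Xi_2\|^2\le Cph^{1+\epsilon}\Lambda^3/N.$$

Finally, the choice of $\widehat K$ implies $\|\widehat K-K^*\|_F^2\le2\langle\widehat K-K^*,\mathcal A^+Y-K^*\rangle$. Since $\widehat K-K^*$ has rank at most $2d$,
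$$\|\widehat K-K^*\|_F\le2\big(\|\Xi_1\|_F+\sqrt{2d}\,\|\Xi_2\|+1/N\big).$$
Squaring and taking expectations proves (b). ∎

### 3.5 Proof of Theorem 2.4

Let $z\in\{\pm1\}^n$ be the first feature and let $\sigma=h/\ell^2$. Apply Lemma 3.3, with the remark that follows it, to $w=\sigma z$. Take $K=H$ and $K'=H+\frac12e_1e_1^T$.

If $z_j=z_k$, the two margins coincide and have absolute value at most $\ell$. Otherwise they differ by $2$, have the same sign, and have absolute values within $\ell+2$ of $2\sigma$. All margins are therefore bounded by $\gamma=2\sigma+\ell+2$, and (1) gives
$$\mathcal E(K,K')\le4e^{-(2\sigma-\ell-2)}=e^{-(1-o(1))\gamma}.\qquad∎$$
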